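\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1 \mid #2\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}

\title{A Closed-Form Douglas--Rachford Orbit\\ That Converges Only Weakly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{quan2026} that the Douglas--Rachford iterates for two intersecting closed convex sets, and both of their shadows, can fail to converge in norm. We keep their product-space lift, but replace the Gaussian construction of Bauschke and Tung on which it rests by the functions $(n+1)t^n\sqrt{1-t}$ in $L^2(0,1)$. The verification then reduces to one elementary integral and the identity $(p+q)^2-4pq=(p-q)^2$.
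\end{abstract}

\section{Introduction}

Let $\HH$ be a real Hilbert space, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Given closed convex subsets $A$ and $B$ of $\HH$ that have a point in common, the convex feasibility problem is to
\begin{equation*}\label{eq:problem}\tag{P}
    \text{find } x\in A\cap B.
\end{equation*}

A standard algorithm for \eqref{eq:problem} is the splitting method of \citet{douglas1956}, in the form given to it by \citet{lions1979}. For a nonempty closed convex set $C$, write $P_C$ for the nearest-point map onto $C$ and put $R_C=2P_C-\id$. Starting from $y_0\in\HH$, the method computes
\begin{equation*}\label{eq:dr}\tag{DR}
    y_{n+1}=T_{A,B}(y_n),\qquad T_{A,B}=\tfrac12(\id+R_BR_A)=\id-P_A+P_BR_A,
\end{equation*}
for $n\in\NN=\{0,1,2,\ldots\}$. The sequences $\{P_A(y_n)\}$ and $\{P_BR_A(y_n)\}$ are called the shadows of $\{y_n\}$.

The following convergence theorem is due to \citet{lions1979} for the iterates and to \citet{svaiter2011} for the shadows. We quote it only as background.

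\begin{theorem}\label{thm:weak}
    For closed convex sets $A,B\subseteq\HH$ with $A\cap B\neq\emptyset$ and any $y_0\in\HH$, the following hold, where $\rightharpoonup$ stands for weak convergence.
    \begin{enumerate}[label=\textup{(\roman*)}]
        \item $y_n\rightharpoonup y$ for some fixed point $y$ of $T_{A,B}$.
        \item Both shadows converge weakly to $P_A(y)$, which solves \eqref{eq:problem}.
    \end{enumerate}
\end{theorem}

Whether these sequences must converge in norm was open until recently \citep[see][Remark~2.2]{aragon2014}. For general maximally monotone operators, \citet{bui2020} derived a negative answer from the alternating projection example of \citet{hundal2004}. For two convex sets, two counterexamples appeared in 2026. \citet{bui2026} analyse \eqref{eq:dr} directly on Hundal's cone and hyperplane. \citet[Theorem~3]{quan2026} lift an orbit of a firmly nonexpansive operator, constructed by \citet{bauschke2026a}, to a product space.

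The second proof is the simplest that we know of. Its lift is short, and the work lies in the orbit. Bauschke and Tung sample a curve with Gaussian inner products along a suitable mesh and rescale the samples recursively. They prove firm nonexpansiveness on the samples by a chain of exponential and mesh estimates (their Proposition~4.1 and Lemmas~4.2, 5.4 and~6.3), and then extend the operator by a Kirszbraun--Valentine theorem. The lift can do without the extension, but it needs the estimates. The same curve underlies their later examples for alternating projections and FISTA \citep{bauschke2026b,bauschke2026c}.

We replace this construction by a sequence of weighted monomials. Their inner products are rational functions of the indices, and the quantity that has to be nonnegative is a square divided by a positive integer. No curve, mesh, infinite product or extension theorem is needed. Besides the definitions, the only fact about convex sets used in the proof of the main theorem is the characterization of the projection \citep[Theorem~3.16]{bauschke2017}:
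\begin{equation}\label{eq:proj}
    c=P_C(x)\quad\Longleftrightarrow\quad c\in C\ \text{ and }\ \ip{x-c}{c'-c}\le0\ \text{ for all } c'\in C.
\end{equation}

\begin{remark}
    The new ingredient is the sequence in Proposition~\ref{prop:seq}, together with the identity \eqref{eq:square}. The lift in Theorem~\ref{thm:main} is that of \citet{quan2026}, and we include its proof in full. The idea of imposing $\ip{z_n}{z_{n+1}}=\|z_{n+1}\|^2$, and the resulting condition \eqref{eq:delta}, come from \citet[Section~2 and Lemma~6.3]{bauschke2026a}. As in the theorem of Quan and Patrinos, the set $A$ is a subspace of infinite codimension; we do not reprove the result of \citet{bui2026} that it can be a hyperplane.
\end{remark}

\section{Main result}

We look for a sequence $\{z_n\}$ in a real Hilbert space $\tilde\HH$ such that
\begin{equation}\label{eq:weak}
    z_n\rightharpoonup0,\qquad \|z_n\|\downarrow\rho_\infty>0,
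\end{equation}
and such that the numbers
\[
    \Delta_{n,m}=2\ip{z_{n+1}}{z_{m+1}}-\ip{z_n}{z_{m+1}}-\ip{z_{n+1}}{z_m}
\]
satisfy
\begin{equation}\label{eq:delta}
    (\forall n,m\in\NN)\qquad \Delta_{n,m}\ge0\quad\text{and}\quad\Delta_{n,n}=0.
\end{equation}

\begin{proposition}\label{prop:seq}
    In $\tilde\HH=L^2(0,1)$, the functions
    \[
        z_n(t)=(n+1)\,t^n\sqrt{1-t},\qquad n\in\NN,
    \]
    satisfy \eqref{eq:weak} and \eqref{eq:delta}, with $\rho_\infty=\frac12$.
\end{proposition}

\begin{proof}
    Since $\int_0^1t^k(1-t)\,dt=\frac1{(k+1)(k+2)}$, we have
    \begin{equation}\label{eq:gram}
        \ip{z_n}{z_m}=\frac{(n+1)(m+1)}{(n+m+1)(n+m+2)}.
    \end{equation}
    Hence $\|z_n\|^2=\frac14+\frac1{8n+4}\downarrow\frac14$, and $\ip{z_n}{z_m}\to0$ as $n\to\infty$ for each fixed $m$. With $S$ the linear span of $\{z_m\}$, it follows that $\ip{z_n}{x}\to0$ for all $x$ in the dense subspace $S+S^\perp$. As $\{z_n\}$ is bounded, $z_n\rightharpoonup0$. This proves \eqref{eq:weak}.

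    Next, put $p=n+2$, $q=m+2$ and $s=p+q$. Using \eqref{eq:gram} and $(p-1)q+p(q-1)=2pq-s$, we obtain
    \begin{equation}\label{eq:square}
        \Delta_{n,m}
        =\frac{2pq}{s(s-1)}-\frac{2pq-s}{(s-1)(s-2)}
        =\frac{s^2-4pq}{s(s-1)(s-2)}
        =\frac{(n-m)^2}{s(s-1)(s-2)}.
    \end{equation}
    Since $s\ge4$, this proves \eqref{eq:delta}.
\end{proof}

Placed on the diagonal of $\tilde\HH\times\tilde\HH$, any such sequence becomes an orbit of \eqref{eq:dr}.

\begin{theorem}\label{thm:main}
    Let $\{z_n\}\subseteq\tilde\HH$ be the sequence of Proposition~\ref{prop:seq} or, more generally, any sequence in a real Hilbert space $\tilde\HH$ that satisfies \eqref{eq:weak} and \eqref{eq:delta}. Put $b_n=(z_{n+1},z_{n+1}-z_n)$ and
    \[
        \HH=\tilde\HH\times\tilde\HH,\qquad A=\tilde\HH\times\{0\},\qquad B=\overline{\conv}\bigl(\{0\}\cup\{b_n:n\in\NN\}\bigr),
    \]
    and run \eqref{eq:dr} from $y_0=(z_0,z_0)$. Then the following hold.
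    \begin{enumerate}[label=\textup{(\roman*)}]
        \item\label{item:sets} The sets $A$ and $B$ are closed and convex, and $0\in A\cap B$.
        \item\label{item:iterates} For all $n\in\NN$, we have $y_n=(z_n,z_n)$, $P_A(y_n)=(z_n,0)$ and $P_BR_A(y_n)=b_n$.
        \item\label{item:limits} The sequence $\{y_n\}$ and both shadows converge weakly to $0$, whereas
        \[
            \|y_n\|\downarrow\sqrt2\,\rho_\infty>0,\qquad \|P_A(y_n)\|=\|P_BR_A(y_n)\|\downarrow\rho_\infty>0.
        \]
        In particular, none of the three sequences converges strongly.
    \end{enumerate}
\end{theorem}

\begin{proof}
    \ref{item:sets} This is immediate from the definitions.

    \ref{item:iterates} Let $v_n=(z_n,-z_n)-b_n=(z_n-z_{n+1},-z_{n+1})$. For all $n,m\in\NN$,
    \[
        \ip{v_n}{b_m}=\ip{z_n-z_{n+1}}{z_{m+1}}-\ip{z_{n+1}}{z_{m+1}-z_m}=-\Delta_{n,m}.
    \]
    By \eqref{eq:delta}, the closed convex set $\{b\in\HH:\ip{v_n}{b}\le0\}$ contains $0$ and every $b_m$, so it contains $B$. Together with $\Delta_{n,n}=0$, this gives
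    \begin{equation}\label{eq:support}
        (\forall b\in B)\qquad \ip{v_n}{b}\le0=\ip{v_n}{b_n}.
    \end{equation}
    Thus $P_B(z_n,-z_n)=b_n$ by \eqref{eq:proj}. Now suppose that $y_n=(z_n,z_n)$, as is the case for $n=0$. Then $P_A(y_n)=(z_n,0)$ and $R_A(y_n)=(z_n,-z_n)$, so $P_BR_A(y_n)=b_n$ and
    \[
        y_{n+1}=(z_n,z_n)-(z_n,0)+(z_{n+1},z_{n+1}-z_n)=(z_{n+1},z_{n+1}).
    \]
    All three formulas follow by induction.

    \ref{item:limits} Combine \ref{item:iterates} with \eqref{eq:weak}, noting that
    \[
        \|b_n\|^2=\|z_{n+1}\|^2+\|z_{n+1}-z_n\|^2=\|z_n\|^2+\Delta_{n,n}=\|z_n\|^2.\qedhere
    \]
\end{proof}

The counterexample is now complete. The remarks below recover the supplementary conclusions of \citet{quan2026} and their formulation in terms of operators.

\begin{remark}\label{rem:singleton}
    The origin is the only solution of \eqref{eq:problem} in Theorem~\ref{thm:main}. We use the argument of \citet[Lemma~6.4]{bauschke2026a}, as adapted by \citet[Remark~2]{quan2026}. Let $(x,0)\in B$. By \eqref{eq:support}, the numbers $\ip{z_n}{x}$ are nondecreasing in $n$. They tend to $0$, so they are nonpositive. Hence $\ip{b}{(x,0)}\le0$ for $b=0$ and for each $b=b_n$, and therefore for all $b\in B$. Taking $b=(x,0)$ gives $x=0$. Both this argument and the proof of Theorem~\ref{thm:main} remain valid if $B$ is enlarged to the closed convex cone generated by $\{b_n\}$.
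\end{remark}

\begin{remark}\label{rem:cesaro}
    For the sequence of Proposition~\ref{prop:seq}, averaging does not restore strong convergence; compare \citet[Remark~3]{quan2026}. Let $\bar z_N=\frac1N\sum_{n=0}^{N-1}z_n$ for $N\ge1$. When $n,m<N$, the denominator in \eqref{eq:gram} is at most $4N^2$, so
    \[
        \|\bar z_N\|^2\ge\frac1{4N^4}\Bigl(\sum_{n=0}^{N-1}(n+1)\Bigr)^2=\frac{(N+1)^2}{16N^2}>\frac1{16}.
    \]
    The Ces\`aro means of $\{y_n\}$, $\{P_A(y_n)\}$ and $\{P_BR_A(y_n)\}$ are, respectively,
    \[
        (\bar z_N,\bar z_N),\qquad(\bar z_N,0),\qquad(\bar z_N,0)+\frac{y_N-y_0}{N}.
    \]
    Since $\bar z_N\rightharpoonup0$ and $\{y_N\}$ is bounded, all three tend to $0$ weakly and none does so in norm.
\end{remark}

\begin{remark}\label{rem:fne}
    \citet[Theorem~3]{quan2026} state their result for an orbit $z_n=T^n(z_0)$ that satisfies \eqref{eq:weak} and $\ip{z_n}{z_{n+1}}=\|z_{n+1}\|^2$. Here $T\colon\tilde\HH\to\tilde\HH$ has $0$ as its only fixed point and is firmly nonexpansive, meaning that $\ip{x-x'}{T(x)-T(x')}\ge\|T(x)-T(x')\|^2$ for all $x,x'$. For such an orbit, $\Delta_{n,n}=0$ and
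    \[
        \Delta_{n,m}=\ip{z_n-z_m}{z_{n+1}-z_{m+1}}-\|z_{n+1}-z_{m+1}\|^2\ge0,
    \]
    so Theorem~\ref{thm:main} contains their statement.

    Conversely, the existence of such an operator, which is the input to their proof, follows from Theorem~\ref{thm:main}. Define $T(x)$ as the average of the two components of $T_{A,B}(x,x)$. Then $T(0)=0$ and $T(z_n)=z_{n+1}$. Given $x,x'\in\tilde\HH$, write $(u,w)=T_{A,B}(x,x)-T_{A,B}(x',x')$, so that $T(x)-T(x')=\frac12(u+w)$. Every Douglas--Rachford operator $T_{A,B}$ is firmly nonexpansive \citep{lions1979}, whence
    \[
        \ip{x-x'}{T(x)-T(x')}\ge\tfrac12\bigl(\|u\|^2+\|w\|^2\bigr)=\|T(x)-T(x')\|^2+\tfrac14\|u-w\|^2.
    \]
    Thus $T$ is firmly nonexpansive. If $T(x)=x$, the same inequality with $x'=0$ forces $u=w=x$. Then $(x,x)$ is fixed by $T_{A,B}$, so $(x,0)=P_A(x,x)=P_BR_A(x,x)\in B$, and $x=0$ by Remark~\ref{rem:singleton}. With Remark~\ref{rem:cesaro}, this also reproves, without an extension theorem, the result of \citet{bauschke2026a} that the Ces\`aro means of firmly nonexpansive iterates can fail to converge strongly.
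\end{remark}

\end{document}
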